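# UNAVOIDABLE CLUSTER POINTS FOR MONOTONE STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS UNDER A FIRST MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how far the convergence theorems of Wang, Lin, Gao and Ali (2011) for the sample average approximation method can be improved. As in that work, the feasible set is compact and convex, and the scenario maps are continuous with an integrable envelope. For every closed convex cone of monotone scenario maps that contains the constants, and every mean map $f$ in the cone, a subset $U$ of the solution set is identified with two properties. Extreme minimizers of the sampled gap function almost surely cluster only in $U$. Every consistent method almost surely clusters at all points of $U$, for a Baire-typical distribution with mean $f$. Hence no consistent method converges for all these distributions unless the solution is unique. When all monotone scenarios are allowed, $U$ is the whole solution set, apart from an explicit odd-dimensional case in which it is the relative boundary. Finally, if the scenarios need not be monotone but the mean lies in a prescribed family of monotone maps, a method that always converges to a solution exists exactly when the solution map has a continuous selection on that family.

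**Key words** Cluster point, continuous selection, lower bound, sample average approximation method, stochastic variational inequality.

## 1 Introduction

Equilibrium models often have more than one solution. When such a model is solved from sampled data, one would like the computed points to settle at one equilibrium as the sample grows. We study this question for the stochastic variational inequality problem: Find $x^*\in S\subset\Re^n$ such that

$$(x-x^*)^{\mathrm T}f(x^*)\ge 0,\quad \forall x\in S,\qquad\text{where } f(x)=\mathrm E[F(x,\omega)].\tag{1}$$

Denote its solution set by $\mathrm{Sol}(f)$. Wang, Lin, Gao and Ali [1] replace $f$ by the average $f_N$ of $N$ independent scenarios $F(\cdot,\omega^j)$ and minimize the regularized gap function [2]

$$g_N(x)=\max_{y\in S}\Big\{(x-y)^{\mathrm T}f_N(x)-\frac\alpha2\|x-y\|_G^2\Big\}$$

over $S$. Their assumptions, which we keep throughout, are the following.

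A1) $S$ is nonempty, compact and convex.

A2) Every scenario $F(\cdot,\omega)$ is continuous.

A3) $\mathrm E[\sup_{x\in S}\|F(x,\omega)\|]<\infty$.

They prove two results on the solutions of this sample average approximation (SAA) method. With probability 1, all cluster points lie in $\mathrm{Sol}(f)$ [1, Theorem 5]. If the scenarios are monotone with a random modulus of positive mean, then the whole sequence converges [1, Theorem 6]. We ask whether any method can replace $\mathrm{Sol}(f)$ by a smaller set in the first result, or dispense with uniqueness of the solution in the second.

Suppose that the scenarios lie in a closed convex cone $\mathcal M$ of monotone maps that contains the constants. Convex programs, convex-concave saddle point problems and monotone affine problems are examples. We find a set $U_{\mathcal M}(f)\subset\mathrm{Sol}(f)$ such that every consistent method clusters at all of its points, for a Baire-typical distribution with mean $f$ (Theorem 1). The SAA method clusters nowhere else, provided that it returns an extreme point of its solution set (Theorem 2). We then compute this set for general monotone scenarios, where the answer involves a parity condition (Theorem 3), and for convex programs (Theorem 4). Theorem 5 characterizes the families of mean maps on which a convergent method exists when the scenarios are restricted only by A2) and A3).

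Under second moment conditions, Tikhonov-regularized stochastic approximation converges for merely monotone problems [3, 4]. Our results show that no method has this property under A3) alone. Recent negative results on sampled problems concern uniform laws for subdifferentials [5] and the size of the residual [6], rather than the location of cluster points.

The closest earlier work known to us is in statistics. Bahadur and Savage [7] moved a mean by a rare large value, and we use their device. Dembo and Peres [8] gave topological criteria for deciding between two hypotheses on a finite-dimensional mean with finitely many errors, including the case of a first moment only. Nonconvergence in the example $S=[-1,1]$, $F(x,\omega)=\xi(\omega)$ is in the spirit of their result. Theorem 5 is a set-valued counterpart of it, and a deterministic analogue for single-valued functions appears in [9]. To our knowledge, the exact cluster set, its attainment by SAA and the parity condition are new.

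Section 2 proves the lower bound, and Section 3 shows that SAA attains it. Section 4 computes $U_{\mathcal M}(f)$. Section 5 treats convergence of the whole sequence, and Section 6 gives examples.

## 2 Lower Bound for Consistent Methods

Let $\mathcal C$ be the separable Banach space of continuous maps $S\to\Re^n$ with the supremum norm. Vectors are identified with constant maps, and $B(z,\varepsilon)$ denotes an open ball. We use the following standard facts [2, 10].

- For $\varphi\in\mathcal C$, the set $\mathrm{Sol}(\varphi)$ is nonempty and compact. It is convex if $\varphi$ is monotone.
- The map $\mathrm{Sol}$ is upper semicontinuous on $\mathcal C$.
- The set of minimizers of $g_N$ is $\mathrm{Sol}(f_N)$, for all $\alpha>0$ and all positive definite $G$.

A problem satisfying A2) and A3) is described by the distribution $P$ of $F(\cdot,\omega)$ on $\mathcal C$. By [1, Lemma 1], $\|f_N-f\|\to0$ with probability 1.

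**Definition 1** A *method* is a sequence of Borel maps $\mathcal C^N\times[0,1]\to S$. Its output $\hat x_N$ is obtained by applying the $N$th map to the first $N$ scenarios and an independent uniform seed. The method is *consistent on* $\mathcal M\subset\mathcal C$ if $\mathrm{dist}(\hat x_N,\mathrm{Sol}(f))\to0$ in probability for every distribution on $\mathcal M$ that satisfies A3), where $f$ is its mean.

Thus a method sees each sampled map completely, and its computing power is not restricted.

Fix a closed convex cone $\mathcal M\subset\mathcal C$ and $f\in\mathcal M$. For a signed measure $\mu$ on $\mathcal C$, put

$$\|\mu\|_*=\int(1+\|\varphi\|)\,\mathrm d|\mu|(\varphi).$$

Let $X(\mathcal M,f)$ be the set of distributions $P$ on $\mathcal M$ with $\|P\|_*<\infty$ and mean $f$. It is a closed subset of the Banach space defined by $\|\cdot\|_*$, and it contains the point mass $\delta_f$. A property holds for *typical* $P$ if it holds on a countable intersection of dense open subsets of $X(\mathcal M,f)$. By Baire's theorem, such $P$ are dense.

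If $P$ has mean $m$, then for $h\in\mathcal C$ and $\eta\in(0,1)$ we put

$$P^{h,\eta}=(1-\eta)P+\eta\,\delta_{m+h/\eta}.$$

This distribution has mean $m+h$, and

$$\|P^{h,\eta}-P\|_*\le\|h\|+2\eta\|P\|_*.\tag{2}$$

For any event $A$ determined by the seed and the first $N$ scenarios, one has

$$|\Pr\nolimits_P(A)-\Pr\nolimits_{P'}(A)|\le N\|P-P'\|_*,\qquad |\Pr\nolimits_P(A)-\Pr\nolimits_{P^{h,\eta}}(A)|\le N\eta.\tag{3}$$

We write $\varphi\preceq\psi$ if $\psi-\varphi\in\mathcal M$.

**Definition 2** A map $h\in\mathcal C$ is *$\varepsilon$-admissible* if $0\preceq h\preceq\varepsilon f$ and $\|h\|\le\varepsilon$. The set $U_{\mathcal M}(f)$ consists of all $z\in S$ such that, for every $\varepsilon>0$, some $\varepsilon$-admissible $h$ satisfies $\mathrm{Sol}(f-h)\subset B(z,\varepsilon)$.

An $\varepsilon$-admissible map is admissible for every larger $\varepsilon$. If both $h$ and $-h$ lie in $\mathcal M$, then $h$ is $\varepsilon$-admissible as soon as $\|h\|\le\varepsilon$. The set $U_{\mathcal M}(f)$ is a closed subset of $\mathrm{Sol}(f)$.

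**Lemma 1** *Let a method be consistent on $\mathcal M$, and let $V$ be open. Suppose that for every $\varepsilon>0$ some $\varepsilon$-admissible $h$ satisfies $\mathrm{Sol}(f-h)\subset V$. Then $\limsup_N\Pr_P(\hat x_N\in V)=1$ for typical $P\in X(\mathcal M,f)$.*

*Proof* Let $O_k$ be the set of $P\in X(\mathcal M,f)$ such that $\Pr_P(\hat x_N\in V)>1-1/k$ for some $N\ge k$. It is open by (3), so it suffices to show that it is dense.

Take $P\in X(\mathcal M,f)$, $\varepsilon\in(0,1)$ and $h$ as in the hypothesis. The distribution $P'=P^{-h,\varepsilon}$ has mean $f-h$. It is carried by $\mathcal M$, since $f-h/\varepsilon\in\mathcal M$. By consistency, there is $N\ge k$ with $\Pr_{P'}(\hat x_N\in V)>1-1/(2k)$.

Now let $P''=(P')^{h,\eta}$ with $\eta<1/(2kN)$. Its mean is $f$, and its new atom $f+(1/\eta-1)h$ lies in $\mathcal M$. By (3), $P''\in O_k$. By (2),

$$\|P''-P\|_*\le2\varepsilon+2\varepsilon\|P\|_*+2\eta\|P'\|_*.$$

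This is arbitrarily small if we choose first $\varepsilon$ and then $\eta$ small. ∎

**Theorem 1** *Let $\mathcal M\subset\mathcal C$ be a closed convex cone and $f\in\mathcal M$. Let a method be consistent on $\mathcal M$. For typical $P\in X(\mathcal M,f)$, with probability 1, every point of $U_{\mathcal M}(f)$ is a cluster point of $\{\hat x_N\}$.*

*Proof* Take a countable base of open sets. Lemma 1 applies to every basic set $V$ that meets $U_{\mathcal M}(f)$, and for typical $P$ its conclusion holds for all these sets at once. Since

$$\Pr\nolimits_P(\hat x_N\in V\text{ infinitely often})\ge\limsup_N\Pr\nolimits_P(\hat x_N\in V)=1,$$

each of them is almost surely visited infinitely often. ∎

The typical set depends on the method, but one typical set serves any countable collection of methods.

The choice $\mathcal M=\mathcal C$ is the setting of [1, Theorem 5]. Following the usage of fixed point theory, call a nonempty closed set $K\subset\mathrm{Sol}(f)$ *essential* if, for every $\varepsilon>0$, all maps close enough to $f$ have a solution within $\varepsilon$ of $K$.

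**Corollary 1** 1) *If $f\in\mathcal C$ is monotone, then $U_{\mathcal C}(f)=\mathrm{Sol}(f)$.*

2) *Let $f\in\mathcal C$ and let $K\subset\mathrm{Sol}(f)$ be nonempty and closed. Some method that is consistent on $\mathcal C$ satisfies $\mathrm{dist}(\hat x_N,K)\to0$ in probability for all $P\in X(\mathcal C,f)$ if and only if $K$ is essential.*

*Proof* 1) For $z\in\mathrm{Sol}(f)$ and $s>0$, the map $x\mapsto f(x)+s(x-z)$ has the unique solution $z$.

2) If $K$ is essential, output a measurably chosen point of $\mathrm{Sol}(f_N)$ nearest to $K$. If it is not, Lemma 1 applies to $V=\{x:\mathrm{dist}(x,K)>\varepsilon\}$ for some $\varepsilon>0$. ∎

## 3 SAA Method and Its Optimality

The error $f-f_N$ need not be admissible, so Definition 2 does not directly control SAA solutions. The next two lemmas allow us to replace this error by an admissible one while moving an extreme solution only slightly.

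**Lemma 2** *Let $\varphi\in\mathcal C$ be monotone and let $x$ be an extreme point of $\mathrm{Sol}(\varphi)$. For every $\varepsilon>0$, there are arbitrarily small $b\in\Re^n$ with $\mathrm{Sol}(\varphi+b)\subset B(x,\varepsilon)$.*

*Proof* By Straszewicz's theorem [11, Theorem 18.6], some $x'\in B(x,\varepsilon)$ is the unique minimizer over $\mathrm{Sol}(\varphi)$ of a linear function $c^{\mathrm T}y$. If $s>0$ and $y\in\mathrm{Sol}(\varphi+sc)$, then

$$s\,c^{\mathrm T}(x'-y)\ge(y-x')^{\mathrm T}\varphi(y)\ge(y-x')^{\mathrm T}\varphi(x')\ge0.$$

Every limit $\bar y$ of such points as $s\to0$ lies in $\mathrm{Sol}(\varphi)$ and satisfies $c^{\mathrm T}\bar y\le c^{\mathrm T}x'$. Hence $\bar y=x'$, and $b=sc$ works for all small $s$. ∎

For monotone $\varphi\in\mathcal C$, the operator $T=\varphi+N_S$ is maximal monotone [12], where $N_S$ is the normal cone map. Call a finite set of points $(x_j,v_j)$ of its graph *null* if $(x_j-x_k)^{\mathrm T}(v_j-v_k)=0$ for all $j,k$.

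The convex hull of a null set lies in the graph. Indeed, for a convex combination $(\bar x,\bar v)$ with weights $\lambda_j$ and any $(y,w)$ in the graph,

$$(y-\bar x)^{\mathrm T}(w-\bar v)=\sum_j\lambda_j(y-x_j)^{\mathrm T}(w-v_j)-\frac12\sum_{j,k}\lambda_j\lambda_k(x_j-x_k)^{\mathrm T}(v_j-v_k)\ge0,$$

and maximality applies.

**Lemma 3** *Let $\varphi_0,\varphi_1\in\mathcal C$ be monotone and $\varphi_t=(1-t)\varphi_0+t\varphi_1$. Suppose that $x$ is an extreme point of $\mathrm{Sol}(\varphi_1)$ and $\varphi_0(x)=\varphi_1(x)$. Then $x$ is an extreme point of $\mathrm{Sol}(\varphi_t)$ for all but at most $n$ values of $t\in(0,1)$.*

*Proof* Clearly $x\in\mathrm{Sol}(\varphi_t)$. Put $T_i=\varphi_i+N_S$ for $i=0,1$, so that $0\in T_0(x)=T_1(x)$. Define

$$\Lambda_i=\{(u,a):\ u^{\mathrm T}a=0,\ \ sa\in T_i(x+su)\text{ for all small }|s|\}.$$

This is a linear space. It is closed under scalar multiplication. If $(u,a),(u',a')\in\Lambda_i$, then monotonicity between $(x+su,sa)$ and $(x\pm su',\pm sa')$ gives $u^{\mathrm T}a'+u'^{\mathrm T}a=0$. Thus $(x+su,sa)$ and $(x+su',sa')$ form a null set. Their midpoint lies in the graph, and so $(u+u',a+a')\in\Lambda_i$.

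The space $Z=\{a:(0,a)\in\Lambda_i\}$ does not depend on $i$. Let $Y$ be the space of all $u$ for which there are $a_0,a_1$ with $(u,a_i)\in\Lambda_i$ for both $i$. Then $A_iu=a_i+Z$ defines linear maps $A_i:Y\to\Re^n/Z$.

If $A_1u=0$, then $(u,0)\in\Lambda_1$, so $x\pm su\in\mathrm{Sol}(\varphi_1)$ for small $s$, and $u=0$. Hence $A_1$ is injective. Considering a nonzero maximal minor, we see that $A_t=(1-t)A_0+tA_1$ is injective for all but at most $n$ values of $t$.

It remains to show that $x\pm u\in\mathrm{Sol}(\varphi_t)$ with $0<t<1$ implies $u\in Y$ and $A_tu=0$. Put $\lambda_0=1-t$, $\lambda_1=t$ and

$$a_i^\pm=\varphi_i(x\pm u)-\varphi_t(x\pm u)\in T_i(x\pm u).$$

Then $\lambda_0a_0^\pm+\lambda_1a_1^\pm=0$. Monotonicity against $(x,0)$ gives $\pm u^{\mathrm T}a_i^\pm\ge0$, so all these products vanish. Therefore the two points $(x\pm u,a_i^\pm)$ form a null set, and

$$c_i:=\tfrac12(a_i^++a_i^-)\in T_i(x)=T_{1-i}(x).$$

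It follows that the three points $(x+u,a_i^+)$, $(x-u,a_i^-)$ and $(x,c_{1-i})$ form a null set in the graph of $T_i$. Their combination with the positive weights $\lambda_i/2,\lambda_i/2,\lambda_{1-i}$ is $(x,0)$. Hence their convex hull contains $(x+su,sa_i^+)$ for all small $|s|$, that is, $(u,a_i^+)\in\Lambda_i$. Thus $u\in Y$ and $A_tu=0$. ∎

**Theorem 2** *Let $\mathcal M\subset\mathcal C$ be a closed convex cone of monotone maps that contains the constants. Let $f\in\mathcal M$ and $P\in X(\mathcal M,f)$. With probability 1, for every choice of extreme points $x_N$ of $\arg\min_S g_N$, all cluster points of $\{x_N\}$ lie in $U_{\mathcal M}(f)$.*

*Proof* Let

$$\Phi=\{\varphi\in\mathcal M:\varphi\preceq Cf\text{ for some }C\ge0\}.$$

This is a convex cone containing the constants. If $B\subset\mathcal C$ is a ball with $P(B)>0$, then the conditional mean $m_B$ on $B$ lies in $\mathcal M\cap\overline B$. Moreover, $f-P(B)m_B\in\mathcal M$, so $m_B\in\Phi$. Hence the support of $P$ lies in $\overline\Phi$. With probability 1, we therefore have $f_N\in\overline\Phi$ for all $N$ and $f_N\to f$. Fix such a sample path.

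Let $z$ be a cluster point of $\{x_N\}$ and let $\varepsilon>0$. Choose $N$ with $\|f_N-f\|<\varepsilon/4$ and $x_N\in B(z,\varepsilon)$. Apply Lemma 2 to $f_N$, and then approximate the resulting map by an element of $\Phi$. By upper semicontinuity, we obtain $\varphi_1\in\mathcal M$ and $C\ge0$ with

$$\varphi_1\preceq Cf,\qquad\|\varphi_1-f\|<\varepsilon/4,\qquad\mathrm{Sol}(\varphi_1)\subset B(z,\varepsilon).$$

Let $x$ be an extreme point of $\mathrm{Sol}(\varphi_1)$ and put $\varphi_0=f+\varphi_1(x)-f(x)$. Then $\|\varphi_t-f\|<\varepsilon/4$ for $0\le t\le1$. By Lemma 3, $x$ is an extreme point of $\mathrm{Sol}(\varphi_t)$ for all small $t>0$. For each such $t$, Lemma 2 gives $b$ with $\|b\|<\varepsilon/4$ and $\mathrm{Sol}(\varphi_t+b)\subset B(z,\varepsilon)$.

Since $\mathcal M$ contains the constants, $(1-t)f\preceq\varphi_t+b\preceq(1+tC)f$. Thus $h=f-(\varphi_t+b)/(1+tC)$ satisfies

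$$0\preceq h\preceq t(1+C)f,\qquad\|h\|\le tC\|f\|+\varepsilon/2.$$

For small $t$, the map $h$ is $\varepsilon$-admissible, and $\mathrm{Sol}(f-h)=\mathrm{Sol}(\varphi_t+b)\subset B(z,\varepsilon)$. ∎

The lexicographically smallest minimizer of $g_N$ is an extreme point and depends measurably on the sample. We call this consistent method *lexicographic SAA*.

**Corollary 2** *Let $\mathcal M$ and $f$ be as in Theorem 2, and let a method be consistent on $\mathcal M$. The following hold for typical $P\in X(\mathcal M,f)$.*

1) *With probability 1, the cluster set of lexicographic SAA equals $U_{\mathcal M}(f)$ and is contained in the cluster set of the given method. Its convex hull is $\mathrm{Sol}(f)$.*

2) *If $\mathrm{Sol}(f)$ has more than one point, then $\hat x_N$ does not converge, even in distribution.*

*Proof* By Lemma 2, $U_{\mathcal M}(f)$ contains all extreme points of $\mathrm{Sol}(f)$. So 1) follows from Theorems 1 and 2. For 2), apply Lemma 1 to balls with disjoint closures around two extreme points. A limit distribution would give mass 1 to both closures. ∎

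## 4 Structure of the Set $U_{\mathcal M}(f)$

We first consider cones that contain all *skew affine* maps $x\mapsto Wx+b$, where $W^{\mathrm T}=-W$. The cone of all monotone maps and the cone of monotone affine maps are of this kind.

**Definition 3** A point $z\in\mathrm{Sol}(f)$ is an *odd flat point* if there are a subspace $E\subset\Re^n$ of odd dimension and $\rho>0$ such that

i) $D:=z+(E\cap B(0,\rho))\subset S$;

ii) $(x-z)^{\mathrm T}f(z)\ge\rho\,\mathrm{dist}(x-z,E)$ for all $x\in S$;

iii) $(x-y)^{\mathrm T}(f(x)-f(y))=0$ for all $x,y\in D$.

**Lemma 4** *Let $Q$ be a real $n\times n$ matrix with $\|Q\|\le1$. If $C-Q$ is singular for every $C\in SO(n)$, then $Q$ is orthogonal and $\det(-Q)=-1$.*

*Proof* Write $Q=OH$, with $O$ orthogonal and $H$ symmetric with eigenvalues in $[0,1]$. Suppose that $H$ has a unit eigenvector $e$ with eigenvalue less than 1. Then $H+I$ and $H+I-2ee^{\mathrm T}$ are nonsingular. So $C-Q$ is nonsingular for both $C=-O$ and $C=-O(I-2ee^{\mathrm T})$. One of these lies in $SO(n)$, a contradiction. Hence $Q$ is orthogonal. Since $-Q-Q$ is nonsingular, $-Q\notin SO(n)$. ∎

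We also need the Liouville–Reshetnyak theorem: a Lipschitz map from a ball of $\Re^n$ to $\Re^n$ whose derivative lies in $SO(n)$ almost everywhere is affine (see [13]). The proof below uses Minty's parametrization [14] of a monotone graph, and Step 3 begins with a face identification argument as in [15].

**Theorem 3** *Let $\mathcal M\subset\mathcal C$ be a closed convex cone of monotone maps that contains all skew affine maps, and let $f\in\mathcal M$. If $f$ has no odd flat point, then $U_{\mathcal M}(f)=\mathrm{Sol}(f)$. Otherwise, $\mathrm{Sol}(f)$ has odd dimension and $U_{\mathcal M}(f)$ is its relative boundary.*

*Proof* For $p\in\Re^n$, let $J(p)$ be the unique solution for the map $x\mapsto f(x)+x-p$, and put $R(p)=2J(p)-p$. Adding the inequalities that define $J(p)$ and $J(q)$ gives

$$\|p-q\|^2-\|R(p)-R(q)\|^2\ge4(J(p)-J(q))^{\mathrm T}\big(f(J(p))-f(J(q))\big)\ge0.\tag{4}$$

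Hence $R$, $J$ and $I-J$ are nonexpansive. The fixed point set of $R$ is $\mathrm{Sol}(f)$. We first show that, for $z\in\mathrm{Sol}(f)$, the following are equivalent:

a) $z\notin U_{\mathcal M}(f)$;

b) $R(z+u)=z+Qu$ for all small $u$, with $Q$ orthogonal and $\det(-Q)=-1$;

c) $z$ is an odd flat point.

**Step 1** a) implies b). Let $\varepsilon$ be a number for which the condition in Definition 2 fails. Let $p\in B(z,\varepsilon/2)$ be a point where $R$ has a derivative $Q$, so that $\|Q\|\le1$. Put $x=J(p)$ and $v=p-x$. Then $\|x-z\|<\varepsilon/2$ and $\|v\|<\varepsilon/2$.

For a small skew matrix $W$, let $\ell(y)=W(y-x)-v$. Then $-\ell$ is $\varepsilon$-admissible and $x\in\mathrm{Sol}(f+\ell)$. By the choice of $\varepsilon$, this convex set is not $\{x\}$. So it contains points $y\ne x$ arbitrarily close to $x$.

For such $y$, the point $q=y-\ell(y)$ satisfies $J(q)=y$. It is therefore a zero of

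$$\Psi(q)=q-J(q)+\ell(J(q)).$$

These zeros differ from $p$ and tend to $p$, and $\Psi(p)=0$. Consequently,

$$2\Psi'(p)=(I+W)-(I-W)Q$$

is singular. Its determinant is a polynomial in $W$, so it vanishes for every skew $W$. The Cayley transforms $(I-W)^{-1}(I+W)$ are dense in $SO(n)$. By Lemma 4, $Q$ is orthogonal and $\det(-Q)=-1$.

By Rademacher's theorem, this holds at almost every $p\in B(z,\varepsilon/2)$. After composing $R$ with a fixed orthogonal matrix, we may apply the Liouville–Reshetnyak theorem. Since $R(z)=z$, we obtain b).

**Step 2** b) implies c). Since $\det(-Q)=-1$, the eigenvalue 1 of $Q$ has odd multiplicity. Nonreal eigenvalues come in pairs, so $E=\mathrm{range}(I+Q)$ has odd dimension. Also $E^\perp=\ker(I+Q)$.

The identity $J(z+u)=z+\frac12(I+Q)u$ gives i) for small $\rho$. For small $u\in E^\perp$ it gives $J(z+u)=z$, that is, $(x-z)^{\mathrm T}(f(z)-u)\ge0$ for all $x\in S$. This yields ii). The left side of (4) vanishes for $p,q$ near $z$, which yields iii).

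**Step 3** c) implies a). By i), $f(z)\in E^\perp$. Choose $0<\varepsilon\le\min\{1,\rho/2\}$ such that $\|f(y)-f(z)\|<\rho/2$ on $S\cap B(z,\varepsilon)$. Let $h$ be $\varepsilon$-admissible and put $\varphi=f-h$. Then

$$\|\varphi(y)-f(z)\|<\rho,\qquad\forall y\in S\cap B(z,\varepsilon).\tag{5}$$

Both $\varphi$ and $h$ are monotone and their sum is $f$, so $\varphi$ also satisfies iii).

Let $x\in\mathrm{Sol}(\varphi)\cap B(z,\varepsilon)$, and let $d$ be the component of $x-z$ in $E^\perp$. Since $x-d\in D\subset S$, one has $d^{\mathrm T}\varphi(x)\le0$. By ii), $d^{\mathrm T}f(z)\ge\rho\|d\|$. Now (5) forces $d=0$. Thus $x\in D$, and hence $\varphi(x)\in E^\perp$.

For $e\in E\cap B(0,\rho)$, let $k(e)$ be the orthogonal projection of $\varphi(z+e)-\varphi(z)$ onto $E$. Condition iii) gives $e^{\mathrm T}k(e)=0$ and then $e'^{\mathrm T}k(e)=-e^{\mathrm T}k(e')$. Letting $e'$ run through a basis of $E$ consisting of short vectors, we see that $k$ is the restriction of a skew linear map of $E$. As $\dim E$ is odd, this map has a kernel vector $u\ne0$.

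For small $|s|$, the point $y=x+su$ lies in $D\cap B(z,\varepsilon)$ and satisfies $\varphi(y)\in E^\perp$. Let $w\in S$, and let $d'$ be the component of $w-z$ in $E^\perp$. By (5) and ii),

$$(w-y)^{\mathrm T}\varphi(y)=d'^{\mathrm T}\varphi(y)\ge d'^{\mathrm T}f(z)-\rho\|d'\|\ge0.$$

So $y\in\mathrm{Sol}(\varphi)$, and $x$ is not an extreme point of $\mathrm{Sol}(\varphi)$. This compact convex set has an extreme point, so it is not contained in $B(z,\varepsilon)$. This proves a).

**Step 4** If there is no odd flat point, the equivalence gives $U_{\mathcal M}(f)=\mathrm{Sol}(f)$. Otherwise, let $z$ be any point satisfying b). Near $z$, the convex set $\mathrm{Sol}(f)$ coincides with $z+\ker(I-Q)$. So it has odd dimension, and $z$ lies in its relative interior.

Conversely, any point $z'$ of the relative interior can be written as $(1-t)z+tw$ with $w\in\mathrm{Sol}(f)$ and $0\le t<1$. Since $Q(z-w)=z-w$, for small $u$ one has

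$$\|R(z+u)-R(w)\|=\|Q(z+u-w)\|=\|z+u-w\|.$$

A nonexpansive map of Euclidean space that preserves the distance between two points is affine on the segment joining them. Hence $R(z'+(1-t)u)=z'+(1-t)Qu$, and $z'$ satisfies b). The points satisfying a) therefore form exactly the relative interior of $\mathrm{Sol}(f)$. ∎

We turn to convex programs. Let $\mathcal G$ be the set of $f\in\mathcal C$ that have a convex potential, that is, a function $\Theta:S\to\Re$ with $\Theta(y)\ge\Theta(x)+(y-x)^{\mathrm T}f(x)$ for all $x,y\in S$. These are the cyclically monotone maps in $\mathcal C$ [11, Theorem 24.8]. So $\mathcal G$ is a closed convex cone containing the constants.

The conjugate $\Theta^*(b)=\max_{x\in S}\{b^{\mathrm T}x-\Theta(x)\}$ satisfies $\partial\Theta^*(b)=\mathrm{Sol}(f-b)$. Let $\partial_B\Theta^*(b)$ be the set of limits of $\nabla\Theta^*(b_k)$ along points of differentiability $b_k\to b$.

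**Theorem 4** *If $f\in\mathcal G$ has potential $\Theta$, then $U_{\mathcal G}(f)=\partial_B\Theta^*(0)$.*

*Proof* Constant maps $h$ in Definition 2 give $\partial_B\Theta^*(0)\subset U_{\mathcal G}(f)$.

Conversely, let $z\in U_{\mathcal G}(f)$, $\varepsilon\in(0,1)$, and let $h$ be as in Definition 2. Let $x$ be an extreme point of $\mathrm{Sol}(f-h)$ and put $b=h(x)$. Then $x\in\mathrm{Sol}(f-b)$.

Suppose that $x$ is the midpoint of $y,y'\in\mathrm{Sol}(f-b)$. Adding the two variational inequalities and using monotonicity gives $(y-y')^{\mathrm T}(f(y)-f(y'))=0$. The same identity holds for $f-h$, because $f-h$ and $h$ are monotone. So the potential of $f-h$ is affine on $[y,y']$. It is minimal at the midpoint, so $y,y'\in\mathrm{Sol}(f-h)$, and hence $y=y'$.

Thus $x$ is an extreme point of $\partial\Theta^*(b)$. This set is the convex hull of the compact set $\partial_B\Theta^*(b)$ [11, Theorem 25.6], so $x\in\partial_B\Theta^*(b)$. Here $\|x-z\|<\varepsilon$ and $\|b\|\le\varepsilon$. Since $\partial_B\Theta^*$ has a closed graph, $z\in\partial_B\Theta^*(0)$. ∎

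## 5 Convergence of the Whole Sequence

One may hope to avoid Corollary 2 by using prior information on the mean map. The next theorem says exactly when this is possible if the scenarios are restricted only by A2) and A3). We use two known results.

- Michael [16]: A lower semicontinuous set-valued map from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection. Taking closed convex hulls preserves lower semicontinuity.
- Blackwell and Dubins [17]: To each distribution $\mu$ on $S$ one can assign a random variable $\sigma(\mu,\cdot)$ on $[0,1]$ with law $\mu$ so that, for each $\mu$ and almost every $u$, the map $\sigma(\cdot,u)$ is continuous at $\mu$ for weak convergence.

**Theorem 5** *Let $\mathcal F\subset\mathcal C$ be nonempty. Consider all distributions on $\mathcal C$ that satisfy* A3) *and have mean $f\in\mathcal F$. The following are equivalent.*

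1) *For some method and all these distributions, $\hat x_N$ converges with probability 1 to a possibly random point of $\mathrm{Sol}(f)$.*

2) *For some method and all these distributions, the law of $\hat x_N$ converges weakly to a law on $\mathrm{Sol}(f)$.*

3) *There is a lower semicontinuous set-valued map $\Gamma$ on $\mathcal F$ with $\emptyset\ne\Gamma(f)\subset\mathrm{Sol}(f)$.*

*If all maps in $\mathcal F$ are monotone, these conditions hold if and only if $\mathrm{Sol}$ has a continuous selection on $\mathcal F$.*

*Proof* Take a dense sequence $\{u_k\}_{k\ge1}$ in the unit ball of the real continuous functions on $S$. Identify a law $\mu$ on $S$ with $(2^{-k}\int u_k\,\mathrm d\mu)_k\in\ell^2$. The laws then form a compact convex set, on which weak convergence is norm convergence. Clearly 1) implies 2).

Assume 2). Let $\nu_N(P)$ be the law of $\hat x_N$ and $\nu(P)$ its limit. By (3),

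$$\|\nu_N(P)-\nu_N(P')\|\le2N\|P-P'\|_*,\qquad\|\nu_N(P)-\nu_N(P^{h,\eta})\|\le2N\eta.\tag{6}$$

Fix $f\in\mathcal F$. For each $k$, the closed sets

$$A_{k,m}=\{P\in X(\mathcal C,f):\|\nu_N(P)-\nu_m(P)\|\le1/k\ \ \forall N\ge m\},\qquad m\ge1,$$

cover $X(\mathcal C,f)$. Call $P$ *regular* if, for every $k$, it is an interior point of some $A_{k,m}$ relative to $X(\mathcal C,f)$. By Baire's theorem, regular distributions are dense in $X(\mathcal C,f)$.

We claim that $\nu$ is continuous at a regular $P$ even when the mean varies in $\mathcal F$. Given $k$, choose $m$ and $r$ such that $A_{k,m}$ contains the ball of radius $r$ around $P$ in $X(\mathcal C,f)$. Let $P'$ have mean $f'\in\mathcal F$ and satisfy $\|P'-P\|_*<r/3$. Then $\|f-f'\|<r/3$, so by (2), $(P')^{f-f',\eta}\in A_{k,m}$ for all small $\eta$. Letting $\eta\to0$ by means of (6), and then $N\to\infty$, gives $\|\nu(P')-\nu_m(P')\|\le1/k$. Therefore

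$$\|\nu(P')-\nu(P)\|\le2/k+2m\|P'-P\|_*,$$

which proves the claim.

Let $\Gamma(f)$ be the union of the supports of $\nu(P)$ over regular $P$ with mean $f$. It is a nonempty subset of $\mathrm{Sol}(f)$. Suppose that an open set $V$ meets $\Gamma(f)$, so that $\nu(P)(V)>0$ for some such $P$. Let $f^{(i)}\to f$ in $\mathcal F$. By (2) and density, there are regular $P_i$ with mean $f^{(i)}$ and $P_i\to P$. By the claim, $\nu(P_i)(V)>0$ for large $i$, so $V$ meets $\Gamma(f^{(i)})$. This proves 3).

Assume 3). Apply Michael's theorem to the closed convex hull of $\{\delta_x:x\in\Gamma(f)\}$. This gives a continuous map $f\mapsto\mu_f$, where $\mu_f$ is a law on $\mathrm{Sol}(f)$. Fix a dense sequence in $\mathcal F$, and let $\tilde f_N$ be its first member with

$$\|\tilde f_N-f_N\|<\mathrm{dist}(f_N,\mathcal F)+1/N.$$

Then $\tilde f_N\to f$ with probability 1. With seed $u$, the method $\hat x_N=\sigma(\mu_{\tilde f_N},u)$ converges almost surely to $\sigma(\mu_f,u)\in\mathrm{Sol}(f)$. This proves 1).

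Finally, a continuous selection satisfies 3). If the maps in $\mathcal F$ are monotone and 3) holds, then the closed convex hull of $\Gamma(f)$ lies in $\mathrm{Sol}(f)$, and Michael's theorem gives a continuous selection. ∎

Our lower bounds depend on having only A3). The usual Tikhonov argument shows that any stronger moment condition of the following form, fixed in advance, removes them.

**Proposition 1** *Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Some method is consistent on $\mathcal C$ and converges with probability 1 to the least-norm solution whenever $f$ is monotone and $\int\|\varphi\|\psi(\|\varphi\|)\,\mathrm dP<\infty$.*

*Proof* Write $F_j=F(\cdot,\omega^j)$, $\tau=N^{1/4}$ and $Y_j=F_j\mathbf 1\{\|F_j\|\le\tau\}$. With independent random signs $s_j$, put

$$\Delta_N=\Big\|\frac1N\sum_{j=1}^NY_j-\mathrm EY_1\Big\|,\qquad r_N=\mathrm E_s\Big\|\frac1N\sum_{j=1}^Ns_jY_j\Big\|.$$

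Symmetrization, Jensen's inequality and the law of large numbers in $\mathcal C$ give

$$\mathrm E\Delta_N\le2\mathrm Er_N\le2\mathrm E\Big\|\frac1N\sum_{j=1}^Ns_jF_j\Big\|\to0.$$

Changing one scenario changes $\Delta_N$ and $r_N$ by at most $2\tau/N$. By McDiarmid's inequality [18], each deviates from its mean by more than $N^{-1/8}$ with probability at most $2\exp(-N^{1/4}/2)$. So almost surely $r_N\to0$, and $\Delta_N\le2r_N+3N^{-1/8}$ for large $N$.

Put $\lambda_N=(r_N+N^{-1/8}+1/\psi(\tau))^{1/2}$, and let $\hat x_N$ be the lexicographically smallest point of $\mathrm{Sol}(f_N+\lambda_NI)$. Since $\lambda_N\to0$, the method is consistent.

Under the moment condition, truncation changes $f$ and $f_N$ by $O(1/\psi(\tau))$ almost surely. Hence $\|f_N-f\|=O(\lambda_N^2)$. If $y_N$ is the solution for $f+\lambda_NI$, then strong monotonicity gives $\|\hat x_N-y_N\|\le\|f_N-f\|/\lambda_N\to0$. The points $y_N$ tend to the least-norm solution [10, Section 12.2]. ∎

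## 6 Examples

In this section, $\mathcal M$ denotes the cone of all monotone maps in $\mathcal C$.

**Example 1** Let $S=[-1,1]^n$ and $f=0$. Condition ii) of Definition 3 forces $E=\Re^n$, and $\Theta^*(b)=\|b\|_1$. Table 1 lists the resulting sets.

**Table 1** Unavoidable cluster points in Example 1

| Scenarios | Unavoidable cluster points |
|---|---|
| Continuous | The whole cube |
| Monotone, $n$ even | The whole cube |
| Monotone, $n$ odd | The boundary of the cube |
| Gradients of convex functions | The $2^n$ vertices |

**Example 2** Let $S=[-1,1]^2$. For $f(x)=(0,1)^{\mathrm T}$, the solution set is the bottom edge. Its midpoint is an odd flat point, with $E$ the first coordinate axis. So $U_{\mathcal M}(f)$ consists of the two endpoints.

For $f(x)=(0,x_2)^{\mathrm T}$, the solution set is again a segment, but ii) forces $E=\Re^2$. There is no odd flat point, and $U_{\mathcal M}(f)$ is the whole segment. Thus the shape of $\mathrm{Sol}(f)$ does not determine $U_{\mathcal M}(f)$.

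**Example 3** Let $S=[-2,2]$ and $\mathcal F=\{x\mapsto x^3-x-c:|c|\le1\}$. The solutions are the roots. Those with $3x^2>1$ form a nonempty set that depends lower semicontinuously on $c$, so a convergent method exists by Theorem 5. A continuous selection would pass from below $-1$ to above $1$, and would have to take all three values $-1,0,1$ at $c=0$. So monotonicity cannot be omitted from the last assertion of Theorem 5.

## 7 Conclusions

We examined the two theorems of [1] on SAA solutions under A1)–A3). For continuous scenarios with a monotone mean, no consistent method can replace the solution set in [1, Theorem 5] by a smaller set. For a closed convex cone of monotone scenarios containing the constants, the best replacement is $U_{\mathcal M}(f)$, and extreme minimizers of the sampled gap function attain it. For such a cone, a consistent method can converge for all distributions with mean $f$ only if the solution is unique. Uniqueness is also sufficient, by [1, Theorem 5], so it marks the exact extent of [1, Theorem 6] in this setting. Theorems 1 and 2 also cover convex-concave saddle point problems, but we have not obtained an explicit description of $U_{\mathcal M}(f)$ for that cone.
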